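\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{\sc Covert learning and rare forgery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Escud\'e's model of covert learning and disclosure, verifiability acts as commitment power for a sender with state-independent preferences. I ask whether it still does if she can forge any message with a small probability $\eps$, and the receiver trusts messages that no forger would want to send. For every $\eps>0$ and any finite number of states, full verifiability supports only the outcomes of cheap talk. With two states and a monotone payoff, I compute the sender's best equilibrium payoff for every closed scale of certifiable grades, and characterize the changes that never lower it. For a finite scale, these only add grades above the existing top. Coarse scales restore persuasion. Suppose one scale must serve a population of senders with a common prior and with payoffs in $[0,1]$ that are flat near certainty. For the worst population, the best scale loses $(c+o(1))\sqrt{\eps}$ on average relative to commitment, with $c$ explicit. Spacing the favorable grades geometrically attains this bound.
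\end{abstract}

\section{Introduction}

An expert who gathers information in private needs some way to make her findings credible. Certification provides one. A seller obtains a quality grade, an issuer obtains a rating, and a manager has her projections audited. Such arrangements differ in how finely they distinguish among findings. They also fail from time to time, because an inspector can be deceived or a document counterfeited.

\citet{Escude} studies the first of these features. His sender covertly learns about a binary state, and her posterior belief determines which messages she can send. Provided that she can prove some sufficiently good news, she gains whenever the set of certifiable findings grows. If she can certify every finding, she obtains the commitment payoff of \citet{KG}.

This paper adds the second feature. With a small probability, and unknown to the receiver, the sender can produce any certificate she likes. How much of the commitment power conferred by verifiability survives?

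The answer depends on the \emph{gaps} between certifiable findings. Forgers claim the most rewarding grade, so this grade is worth a little less than its face value. If there is another grade just below it, a sender who cannot forge would rather aim for that one, since it is easier to earn and pays as much. The forgers then follow her, and the argument repeats. Only a gap in the scale can stop the descent. As a result, the structures that are best for the sender without forgery are worthless with it, however rare it is.

\subsection{Example and overview of the results}
\label{sec:example}

Take the leading example of \citet{Escude}. The prior probability of the good state is $1/4$. The sender earns $0$ if the receiver's belief is below $0.4$, earns $1$ if it lies in $[0.4,0.8)$, and earns $3$ otherwise. A grade $b$ certifies that her own posterior is at least $b$. The table gives her best equilibrium payoff under three nested scales.

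\begin{center}
\begin{tabular}{lcc}
\toprule
Grades & No forgery & Forgery with probability $0.01$\\
\midrule
$0,\ 0.5,\ 0.9$ & $0.833$ & $0.855$\\
$0,\ 0.5,\ 0.8,\ 0.9$ & $0.938$ & $0.505$\\
$0,\ 0.4,\ 0.5,\ 0.8,\ 0.9$ & $0.938$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

Under the first scale the sender splits the prior between $0$ and $0.9$. Forgery dilutes the meaning of the top grade to $0.877$, which still earns $3$.

The second scale adds the grade that she would pick under commitment. She now has no reason to aim for $0.9$ when $0.8$ pays as much. But if she aims for $0.8$, its meaning is diluted to $0.783$ and it earns only $1$. She therefore settles for the grade $0.5$. Under the third scale the same thing happens once more, and nothing is left.

\paragraph{Full verifiability is cheap talk.}
I assume throughout that the receiver treats a message as genuine if forgers strictly prefer another one. Theorem~\ref{thm:collapse} shows that, for every positive probability of forgery, full verifiability then supports exactly the outcomes of cheap talk. This holds for any finite number of states and any state-independent payoff.

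\paragraph{The value of a scale.}
The remaining results concern two states, a monotone payoff and a closed set of grades. Theorem~\ref{thm:value} gives a formula for the sender's best equilibrium payoff. When there are finitely many messages and this payoff exceeds her payoff at the prior, it is also the limit of her best payoffs in nearby games that need no assumption on off-path beliefs (Proposition~\ref{prop:foundation}).

\paragraph{More verifiability.}
Theorem~\ref{thm:order} identifies the changes in verifiability that never lower this payoff. Starting from a finite scale, one must keep every grade and add new ones only above the top. Any grade inserted lower down destroys the whole gain from persuasion for some payoff and prior.

\paragraph{Optimal verifiability.}
A scale that serves many senders thus faces a trade-off. Wide gaps force senders to prove more than they need to, and narrow gaps invite the descent seen in the example. Theorem~\ref{thm:sqrt} resolves this trade-off as the forgery probability $\eps$ vanishes, for senders with a common prior $p$ whose payoffs lie in $[0,1]$ and are constant above a fixed belief $\bar s<1$. If $p\le\bar s/2$, the best scale for the worst population loses $(1+o(1))\sqrt{\eps/2}$ on average relative to commitment. It is enough to let successive grades above the prior grow by the factor $e^{\sqrt{2\eps}}$. The theorem also gives the constant for higher priors.

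\subsection{Literature}

The model without forgery, the role of the lowest type who can send a message, and the argument that only such types arise in equilibrium are due to \citet{Escude}. His paper follows earlier work on disclosure with endogenous information, including \citet{GK} and \citet{DKS}.

I take the forgery technology from \citet{LRS}; see also \citet{Min} and \citet{FLP}. The dilution of good news, and the resulting cap on the sender's payoff, are central to their analysis. Their sender publicly chooses the official reporting rule, and a small departure from full credibility is typically harmless. Here she can secretly aim for a different certificate, which is why the set of unused certificates matters. \citet{AS} and \citet{DFP} study a receiver who is unsure how many experiments the sender can run. In the latter paper, some equilibrium is close to the commitment payoff when this uncertainty is small. Theorem~\ref{thm:collapse} reaches the opposite conclusion for uncertainty about forgery. In spirit it is closer to \citet{Bagwell}, where slight noise in observation removes a leader's advantage in pure strategies.

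Several ingredients have precedents. The deviation used in Theorem~\ref{thm:collapse}, in which the sender learns only what the receiver would have learned, appears in \citet{Pei} and \citet{GK}, where it saves on information costs. The cheap-talk benchmark is that of \citet{LR}. My restriction on beliefs and its foundation are close to the truth-leaning refinement of \citet{HKP} and to the honest senders of \citet{Chen}. \citet{PW} give a different rationale for coarse certification, based on a certifier's temptation to take bribes. Finally, shifting a geometric grid at random so that it probably misses a short interval is a standard device in algorithm design; see \citet{GH}. The additional difficulty in Theorem~\ref{thm:sqrt} is that the intervals to be missed depend on the signal the sender chooses.

\paragraph{Roadmap.}
Section~\ref{sec:model} sets out the model and Section~\ref{sec:eq} studies its equilibria. Section~\ref{sec:cs} compares verifiability structures, and Section~\ref{sec:design} designs them. Longer proofs are in the appendices.

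\section{Model}
\label{sec:model}

The state is $0$ or $1$, and both players assign probability $p\in(0,1)$ to state $1$. The sender covertly chooses a \emph{signal}, which is a finite-support distribution $\pi$ on $[0,1]$ with mean $p$. She privately observes its realization $s$, her posterior belief or \emph{type}. She then sends a message, and earns $v(x)$ if the receiver's resulting belief is $x$. The function $v:[0,1]\to\mathbb R$ is non-decreasing and upper semi-continuous, hence right-continuous. Her commitment payoff is $(\cav v)(p)$, where $\cav$ denotes the concave envelope.

\subsection{Verifiability and forgery}

A \emph{verifiability structure} $M$ gives each type $s$ a non-empty finite set of messages $M(s)$. Write $\mathcal M=\bigcup_sM(s)$ and $M^{-1}(m)=\{s:m\in M(s)\}$. Each message is assumed to have a lowest type, $\lambda(m)=\min M^{-1}(m)$. I call
\[
L_M=\{\lambda(m):m\in\mathcal M\}
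\]
the \emph{scale} of $M$, and its elements \emph{grades}. This is Escud\'e's lowest-consistent set. It contains $0$, and I assume that it is closed.\footnote{Closedness is automatic if $\mathcal M$ is finite. It also follows from the semi-continuity condition under which \citet{Escude} states his comparative statics.} Every closed $L\subseteq[0,1]$ containing $0$ is a scale: take $M(s)=\{\max(L\cap[0,s])\}$. A \emph{gap} is an interval $(c,b)$ whose endpoints $c<b$ are grades and which contains no grade.

After observing $s$, the sender privately learns whether she can forge. With probability $\eps\in(0,1)$, independently of the state and of $s$, she is a \emph{forger} and can send any message in $\mathcal M$. Otherwise she is \emph{constrained} and must choose from $M(s)$.

\subsection{Strategies and solution concept}

A strategy consists of a signal $\pi$ and, for each type, two finite-support distributions over messages, one for the constrained sender and one for the forger. The receiver's beliefs are a function $\beta:\mathcal M\to[0,1]$. Let
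\[
w(s)=\max_{m\in M(s)}v(\beta(m)),\qquad
k=\sup_{m\in\mathcal M}v(\beta(m)),\qquad
H=\int w\dd\pi .
\]
A \emph{top message} is one with $v(\beta(m))=k$.

\begin{definition}
A strategy and beliefs form an \emph{equilibrium} if:
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item A constrained type $s$ sends only messages that earn $w(s)$, and forgers send only top messages.
\item The signal $\pi$ maximizes $\int w\dd\pi$.
\item After each on-path message $m$, $\beta(m)$ is the conditional mean of the sender's type.
\item If $m$ is not a top message, then $\beta(m)\in\conv M^{-1}(m)$.
\end{enumerate}
\end{definition}

The sender's expected payoff is $(1-\eps)H+\eps k$, so (E2) says that her signal is optimal.

\citet{Escude} requires $\beta(m)\in\conv M^{-1}(m)$ for every message. Condition (E4) keeps this requirement for the messages that a forger would never choose. On the path it follows from (E1) and (E3). Off the path it is a substantive assumption, and the results depend on it. Without it, the receiver could dismiss a certificate as forged even though forging it would be a strict mistake. Section~\ref{sec:foundation} provides a foundation.

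There is always an equilibrium with payoff $v(p)$: the sender learns nothing, and $\beta\equiv p$. I write $V_\eps(M;v,p)$, or just $V_\eps(M)$, for the supremum of her equilibrium payoffs, and call it her best equilibrium payoff or \emph{value}.

\section{Unpersuasive and persuasive equilibria}
\label{sec:eq}

\subsection{Full verifiability}

In this subsection only, allow any finite state space $\Omega$ and any function $v:\Delta(\Omega)\to\mathbb R$. Types and beliefs lie in $\Delta(\Omega)$, messages need not have lowest types, and (E1)--(E4) are unchanged.

Call $M$ \emph{complete} if each type $s$ has a message $m_s\in M(s)$ such that $v\ge v(s)$ on $\conv M^{-1}(m_s)$. A leading case is \emph{full verifiability}, in which $M^{-1}(m_s)=\{s\}$.

\begin{theorem}[Collapse to cheap talk]
\label{thm:collapse}
Let $\eps\in(0,1)$. If $M$ is complete, then in every equilibrium all on-path messages give the sender the same payoff. Under full verifiability, the equilibrium distributions of the receiver's belief are exactly the signals on whose support $v$ is constant.
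\end{theorem}

These distributions are the finite-support outcomes of cheap talk \citep{LR}.

\begin{proof}
Let $\tau$ be the equilibrium distribution of the receiver's belief. By (E3), $\tau$ is itself a signal. Take $s\in\supp\tau$, so that $v(s)\le k$. If $m_s$ is a top message, it earns $k\ge v(s)$. If it is not, it earns at least $v(s)$ by (E4). Thus $w\ge v$ on $\supp\tau$, and (E2) gives
\[
H\ge\int w\dd\tau\ge\int v\dd\tau=(1-\eps)H+\eps k .
\]
Hence $H\ge k$. Since $w\le k$, every on-path message earns $k$.

Conversely, assume full verifiability and let $v$ be constant on the support of a signal $\tau$. Let the sender choose $\tau$ and send $m_s$ at each $s$, whether or not she can forge. Set $\beta(m_s)=s$ for $s\in\supp\tau$, and give all other messages one fixed belief in $\supp\tau$. Every message is then a top message, and (E1)--(E4) hold.
\end{proof}

Return now to the binary model. Without forgery, the structures that always deliver the commitment payoff are those with $L_M=[0,1]$ \citep[Proposition~1]{Escude}. All of them are complete. Since some on-path belief is at most $p$ and some is at least $p$, Theorem~\ref{thm:collapse} shows that with forgery they deliver exactly $v(p)$ in every equilibrium. If $v$ is strictly increasing, the receiver learns nothing.

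\subsection{The sender's value}

Suppose the sender splits the prior between grades $a<p<b$, and all forgers claim $b$. Define
\[
q(a,b)=\frac{p-a}{b-a},\qquad
Q(a,b)=(1-\eps)q(a,b)+\eps,
\]
\[
D(a,b)=\frac{(1-\eps)q(a,b)\,b+\eps p}{Q(a,b)} .
\]
The grade $b$ is earned with probability $q$ and claimed with probability $Q$. Its diluted meaning is $D\in(p,b)$. All three quantities decrease in $a$, and
\begin{equation}
\label{eq:identities}
b-D=\frac{\eps(b-p)}{Q},\qquad D-a=\frac{p-a}{Q}.
\end{equation}
Let $\ell_{a,b}$ be the affine function with $\ell_{a,b}(a)=v(a)$ and $\ell_{a,b}(b)=v(D(a,b))$. The sender's expected payoff is
\begin{equation}
\label{eq:U}
U(a,b)=(1-Q)v(a)+Qv(D)=(1-\eps)\ell_{a,b}(p)+\eps\,\ell_{a,b}(b).
\end{equation}

\begin{definition}
A pair of grades $a<p<b$ is \emph{sustainable} if $v(s)\le\ell_{a,b}(s)$ for every grade $s\in(a,b)$.
\end{definition}

In this comparison, $b$ is valued at its diluted meaning and each intermediate grade at face value.

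\begin{theorem}[Value of a scale]
\label{thm:value}
For every $\eps\in(0,1)$,
\[
V_\eps(M)=\sup\Big(\{v(p)\}\cup\{U(a,b):(a,b)\text{ is sustainable in }L_M\}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:value}. Since the value depends on $M$ only through its scale, I also write $V_\eps(L)$. The last column of the table in Section~\ref{sec:example} follows by checking the pairs $(0,b)$.

Suppose that $(a,b)$ is sustainable and $U(a,b)>v(p)$. Then $\ell_{a,b}$ is strictly increasing, so a grade $s\in[D,b)$ would satisfy $v(s)\ge\ell_{a,b}(b)>\ell_{a,b}(s)$. There is therefore no such grade, and by \eqref{eq:identities},
\begin{equation}
\label{eq:gap}
b\text{ is the upper end of a gap of length at least }\eps(b-p).
\end{equation}

\begin{corollary}[Fine scales and rare forgery]
\label{cor:limits}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If no gap of $L$ is longer than $\Gamma\ge0$, then $V_\eps(L)\le v(\min\{1,p+\Gamma/\eps\})$.
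\item If $L$ is finite and $v$ is continuous, then as $\eps\to0$, $V_\eps(L)$ converges to the maximum of $\int v\dd\pi$ over signals supported on $L\cup\{p\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{eq:gap} and $U(a,b)\le v(b)$. For (ii), call the maximum $c$. Each of the finitely many values $U(a,b)$ converges to the value of the split on $\{a,b\}$, so $\limsup V_\eps(L)\le c$. If $c=v(p)$ we are done. Otherwise take a shortest pair $(a,b)$ whose split attains $c$. Its chord lies strictly above $v$ at every grade in $(a,b)$, since otherwise a shorter pair would do as well. This pair is therefore sustainable for small $\eps$.
\end{proof}

For continuous $v$, the order of limits thus matters. If forgery vanishes first and the scale then fills $[0,1]$, the value tends to $(\cav v)(p)$. In the other order it tends to $v(p)$.

\subsection{A foundation for the receiver's trust}
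\label{sec:foundation}

Let $\mathcal M$ be finite, and perturb the game as follows. With probability $\eta>0$ the sender is \emph{sincere}. She then uses a fixed signal and a fixed reporting rule, never forges, and sends each message with positive probability. Otherwise she is strategic, as above.

Every message is now on the path, so Bayes' rule determines all beliefs. Let $V_\eps^\eta(M)$ be the supremum of the strategic sender's payoffs over profiles satisfying (E1)--(E3) alone, with $\sup\emptyset=-\infty$.

\begin{proposition}[Sincere senders]
\label{prop:foundation}
Let $\mathcal M$ be finite.
\begin{enumerate}[label=(\roman*)]
\item For any behavior of the sincere sender, $\limsup_{\eta\to0}V_\eps^\eta(M)\le V_\eps(M)$.
\item If $V_\eps(M)>v(p)$ and the sincere sender sends each message $m$ only at type $\lambda(m)$, then $\lim_{\eta\to0}V_\eps^\eta(M)=V_\eps(M)$.
\end{enumerate}
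\end{proposition}

The proof is in Appendix~\ref{app:foundation}. The behavior in (ii) is feasible, because $V_\eps(M)>v(p)$ implies that there are grades on both sides of $p$.

\section{Verifiability comparative statics}
\label{sec:cs}

Without forgery, and when the sender can prove news better than the prior, her ranking of structures is inclusion of their scales \citep[Theorem~3]{Escude}. Forgery replaces this with a much more demanding order. Let $h_M$ be the supremum of the upper ends of the gaps of $L_M$, with $h_M=0$ if there are no gaps. For a finite scale, $h_M$ is the highest grade.

\begin{theorem}[Safe changes in verifiability]
\label{thm:order}
Fix $\eps\in(0,1)$ and structures $M'$ and $M''$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $V_\eps(M'';v,p)\ge V_\eps(M';v,p)$ for every prior $p$ and every non-decreasing, upper semi-continuous $v$.
\item $L_{M''}\cap[0,h_{M'}]=L_{M'}\cap[0,h_{M'}]$.
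\end{enumerate}
Moreover, if $M''$ has a grade inside a gap of $L_{M'}$, then for some $(v,p)$ we have $V_\eps(M';v,p)>v(p)=V_\eps(M'';v,p)$.
\end{theorem}

The proof is in Appendix~\ref{app:order}. The order does not depend on $\eps$. In every counterexample used in the proof, $M'$ has a grade $b$ with $v(b)>v(p)$. The equivalence therefore also holds if (i) is restricted, as in Escud\'e's theorem, to senders who can prove news better than the prior under $M'$.

It follows that no structure is best for all senders. To dominate the scale $\{0,1\}$ a structure must have exactly that scale, and then it does not dominate $\{0,1/2\}$.

\section{Optimal verifiability}
\label{sec:design}

Fix the prior $p$ and a belief $\bar s\in(p,1)$. Let $\mathcal V$ be the set of non-decreasing, upper semi-continuous functions $v:[0,1]\to[0,1]$ that are constant on $[\bar s,1]$. This excludes senders who need the receiver to be almost certain, whom forgery defeats under any scale. The \emph{loss} of a sender $v$ under a scale $L$ is $(\cav v)(p)-V_\eps(L;v,p)$. It is non-negative.

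A scale tailored to one sender loses very little. Suppose that her commitment signal splits the prior between $a<p$ and $x\in(p,\bar s]$. If $D(a,1)\ge x$, choose $b$ with $D(a,b)=x$. The scale $\{0,a,b\}$ then has zero loss. Otherwise \eqref{eq:identities} gives $q(a,x)<Q(a,1)<\eps/(1-\bar s)$, and $q(a,x)$ bounds her entire gain from commitment.

A rating scale, however, usually serves many senders facing different receivers. A \emph{population} is a finite list $v_1,\dots,v_N$ in $\mathcal V$. Each member plays her own game, with her payoff commonly known, and all use the same scale. The worst-case loss from having to share a scale is
\[
R(\eps)=\sup_{N;\,v_1,\dots,v_N\in\mathcal V}\ \inf_L\ \frac1N\sum_{i=1}^N\Big[(\cav v_i)(p)-V_\eps(L;v_i,p)\Big].
\]
Set
\[
\rho=\max\Big\{\frac12,\frac p{\bar s}\Big\},\qquad
\delta=\sqrt{\frac{2\eps(1-\rho)}{\rho}},\qquad n=\lceil1/\eps\rceil .
\]
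For $u\in(0,1]$, define the finite scale $L_u=A\cup G_u$, where
\[
A=\{ip/n:i=0,\dots,n\},\qquad
G_u=\{pe^{\delta(j+u)}:j=0,1,\dots\}\cap[0,1].
\]
It grades bad news finely and good news in geometric steps.

\begin{theorem}[Square-root law]
\label{thm:sqrt}
Fix $0<p<\bar s<1$. As $\eps\to0$,
\[
R(\eps)=(1+o(1))\sqrt{2\rho(1-\rho)\,\eps}.
\]
For every population, some scale $L_u$ has average loss at most
\[
\sqrt{2\rho(1-\rho)\,\eps}+O\big(\eps^{3/4}\log(1/\eps)\big),
\]
where the implied constant depends only on $p$ and $\bar s$.
\end{theorem}

The proof is in Appendix~\ref{app:sqrt}. The scale $L_u$ has about $\log(1/p)/\delta$ favorable grades, a number of order $\eps^{-1/2}$. The proof also shows that if $u$ is drawn uniformly and publicly, the bound holds in expectation for each $v\in\mathcal V$. The designer then needs no knowledge of the population.

To see where the constant comes from, consider a sender who earns $1$ if the receiver's belief reaches $t$ and $0$ otherwise. Her commitment payoff is $r=p/t$. The first grade above $t$ overshoots by a proportion $\delta/2$ on average, which costs her about $r\delta/2$. With probability about $\eps(1-r)/(r\delta)$, that grade is so close to $t$ that dilution takes it below $t$, and she loses all of $r$. Her expected loss is roughly
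\[
r\,\frac\delta2+(1-r)\,\frac\eps\delta ,
\]
and $\delta$ is chosen to minimize the largest value of this expression. The main work in the proof is to show that no payoff in $\mathcal V$ does worse. For a general payoff, the descent can run through many grades, and the amount of dilution changes along the way.

\appendix

\section{Proof of Theorem~\ref{thm:value}}
\label{app:value}

Write $L=L_M$. Both lemmas below are used again in Appendix~\ref{app:foundation}.

\subsection{Constructing equilibria}

Sustainability says nothing about grades below $a$. The first lemma shows that a temptation to use them can only help.

\begin{lemma}
\label{lem:fixed}
Let $(a,b)$ be sustainable, and let $X:L\cap[0,a]\to(p,b)$ be non-increasing with $X(a)\ge D(a,b)$. There is $\alpha\in L\cap[0,a]$ such that the affine function $\ell$ with $\ell(\alpha)=v(\alpha)$ and $\ell(b)=v(X(\alpha))$ satisfies $\ell\ge v$ on $L\cap[0,b)$ and $\ell\ge\ell_{a,b}$ on $[a,b]$.
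\end{lemma}

\begin{proof}
For $y\in K=[v(D(a,b)),v(1)]$, let $\alpha(y)$ be the smallest minimizer of $(y-v(s))/(b-s)$ over $s\in L\cap[0,a]$. It exists by compactness and lower semi-continuity. Raising $y$ adds a strictly increasing function of $s$ to the objective, so $\alpha(y)$ is non-increasing. Hence $y\mapsto v(X(\alpha(y)))$ is a non-decreasing map from $K$ to itself. By Tarski's theorem it has a fixed point $y$.

Take $\alpha=\alpha(y)$. Minimality gives $\ell\ge v$ on $L\cap[0,a]$, and in particular $\ell(a)\ge\ell_{a,b}(a)$. Also $\ell(b)=y\ge\ell_{a,b}(b)$. So $\ell\ge\ell_{a,b}$ on $[a,b]$, and sustainability gives $\ell\ge v$ on $L\cap(a,b)$.
\end{proof}

Given a sustainable pair $(a,b)$, apply the lemma with $X=D(\cdot,b)$. Put $x=X(\alpha)$ and
\begin{equation}
\label{eq:beliefs}
\beta(m)=\min\{\lambda(m),x\}.
\end{equation}
Choose messages $m_\alpha$ and $m_b$ with lowest types $\alpha$ and $b$. The sender splits the prior between $\alpha$ and $b$. When constrained, these types send $m_\alpha$ and $m_b$, and other types send any optimal message. Forgers send $m_b$.

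Here $k=v(x)$. Since $\lambda(m)\le s$ for all $m\in M(s)$, the prescribed messages are optimal, which is (E1). Condition (E3) holds because $x=D(\alpha,b)$. A message that is not a top message has $\beta(m)=\lambda(m)$, which gives (E4).

For (E2), note that $\ell$ is non-decreasing, and take $m\in M(s)$. If $\lambda(m)<b$, then $v(\beta(m))\le v(\lambda(m))\le\ell(\lambda(m))\le\ell(s)$. If $\lambda(m)\ge b$, then $v(\beta(m))=\ell(b)\le\ell(s)$. So $w\le\ell$, with equality at $\alpha$ and $b$, and the signal is optimal. The equilibrium payoff is $(1-\eps)\ell(p)+\eps\ell(b)$, which is at least $U(a,b)$ by \eqref{eq:U}.

\subsection{Bounding equilibrium payoffs}

\begin{lemma}
\label{lem:line}
Suppose that (E1), (E2) and (E4) hold, that $H<k$, and that some $b\in\supp\pi$ has $b>p$ and $w(b)=k$. Then there is a strictly increasing affine $\ell$ such that:
\begin{enumerate}[label=(\roman*)]
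\item $\ell(p)=H$ and $\ell=w$ on $\supp\pi$, so $b$ is the only on-path type with $w=k$;
\item each constrained on-path type $s$ sends only messages with $\lambda(m)=s$, so $\supp\pi\subseteq L$;
\item $\ell\ge v$ on $L\cap[0,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (E2), $H=(\cav w)(p)$. As $w$ is bounded and $p$ is interior, there is an affine $\ell\ge w$ with $\ell(p)=H$. It equals $w$ on $\supp\pi$. It is strictly increasing because $\ell(b)=k>H$. This proves (i).

If a constrained on-path type $s$ sends $m$, then $\ell(\lambda(m))\ge w(\lambda(m))\ge v(\beta(m))=\ell(s)$. So $\lambda(m)=s$, which is (ii).

If $\lambda(m)=s<b$, then $v(\beta(m))\le\ell(s)<k$. By (E4), $\beta(m)\ge s$. Hence $v(s)\le\ell(s)$, which is (iii).
\end{proof}

Take an equilibrium with payoff above $v(p)$. Then $k>v(p)$, so every top message induces a belief above $p$. Some on-path message induces a belief of at most $p$, so $H<k$. Forgers have mean type $p$ and send only top messages. Summing (E3) over the on-path top messages therefore gives
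\begin{equation}
\label{eq:sum}
(1-\eps)\sum_{s:\,w(s)=k}\pi(s)(s-p)=\sum_{m\text{ top}}\Pr(m)\,(\beta(m)-p)>0 .
\end{equation}
Thus Lemma~\ref{lem:line} applies.

Let $a=\min\supp\pi$, so that $a<p$. A message sent by the constrained type $a$ is not a top message, and by (ii) no other on-path type sends it. Hence $\ell(a)=v(a)$. Since $\pi$ has mean $p$, we have $\pi(b)\le q(a,b)$. The average belief after top messages is thus
\begin{equation}
\label{eq:average}
p+\frac{(1-\eps)\pi(b)}{(1-\eps)\pi(b)+\eps}\,(b-p)\le D(a,b).
\end{equation}
Some top message induces at most this average, so $\ell(b)=k\le v(D(a,b))$. It follows that $\ell\le\ell_{a,b}$ on $[a,b]$. By (iii), $(a,b)$ is sustainable. By \eqref{eq:U}, the equilibrium payoff $(1-\eps)\ell(p)+\eps\ell(b)$ is at most $U(a,b)$. \qed

\section{Proof of Proposition~\ref{prop:foundation}}
\label{app:foundation}

\paragraph{Part (i).}
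Take equilibria of the perturbed games along a sequence $\eta\to0$, with payoffs converging to some $\bar U>v(p)$. It suffices to show that $\bar U\le V_\eps(M)$. Each equilibrium satisfies (E4), because a message that is not a top message is on the path and is never sent by a forger.

By right-continuity there is $t>p$ with $v(t)<\bar U$. For small $\eta$ we have $k>v(t)$, so top messages induce beliefs above $t$. The strategic sender induces an average belief of at most $p/(1-\eta)<t$, so $H<k$. The counterpart of \eqref{eq:sum} gives
\[
(1-\eta)(1-\eps)\sum_{s:\,w(s)=k}\pi(s)(s-p)+\eta\ \ge\ (1-\eta)\,\eps\,(t-p).
\]
For small $\eta$, Lemma~\ref{lem:line} therefore applies, and $\pi(b)$ is bounded away from zero.

Since $L$ and $\mathcal M$ are finite, pass to a subsequence along which $b$ is constant and the signals, the reporting probabilities on $L$ and the lines $\ell$ all converge. Call the limiting signal $\bar\pi$ and the limiting line $\bar\ell$. Then $\bar\pi(b)>0$, so $a=\min\supp\bar\pi$ is below $p$.

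The constrained type $a$ sends some message $m$ with probability bounded away from zero. We have $\lambda(m)=a$, and the only other senders of $m$ are sincere. So $\beta(m)\ge a$ and $\beta(m)\to a$, and right-continuity gives $\bar\ell(a)=v(a)$.

The average belief after top messages converges to the left side of \eqref{eq:average}, evaluated at $\bar\pi$. Upper semi-continuity and monotonicity give $\bar\ell(b)\le v(D(a,b))$. Finally, $\bar\ell\ge v$ on $L\cap[0,b)$. As before, $(a,b)$ is sustainable and $\bar U\le U(a,b)$.

\paragraph{Part (ii).}
Choose a sustainable pair with $U(a,b)=V_\eps(M)$. Let $f_m>0$ be the probability that the sincere sender sends $m$. For $s\in L\cap[0,a]$, let $X(s)$ be the solution $x$ of
\begin{equation}
\label{eq:water}
(1-\eta)\big[(1-\eps)q(s,b)(b-x)-\eps(x-p)\big]+\eta\sum_mf_m(\lambda(m)-x)^+=0 .
\end{equation}
The left side is continuous and strictly decreasing in $x$. It is non-negative at $D(s,b)$ and, for small $\eta$, negative at $b$. So $X(s)\in[D(s,b),b)$. As $q(s,b)$ decreases in $s$, so does $X(s)$.

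Apply Lemma~\ref{lem:fixed}, put $x=X(\alpha)$, and use the construction based on \eqref{eq:beliefs}, with one change. Regardless of her type, a forger now sends each message $m$ with $\lambda(m)>x$ with probability
\[
\frac{\eta f_m(\lambda(m)-x)+\mathbf 1_{\{m=m_b\}}(1-\eta)(1-\eps)q(\alpha,b)(b-x)}{(1-\eta)\,\eps\,(x-p)} .
\]
These probabilities sum to one by \eqref{eq:water}, and they make the conditional mean after each such message equal to $x$. Any other message $m$ is sent only by type $\lambda(m)$. So (E3) holds. Conditions (E1) and (E2) hold as before, and the payoff is at least $U(a,b)$. Together with (i), this proves (ii). \qed

\section{Proof of Theorem~\ref{thm:order}}
\label{app:order}

Write $L'$ and $L''$ for the two scales, and $h=h_{M'}$. Note that $h\in L'$.

Assume (ii). By \eqref{eq:gap}, a sustainable pair of $L'$ with $U(a,b)>v(p)$ has $b\le h$. It is therefore a sustainable pair of $L''$, and Theorem~\ref{thm:value} gives (i).

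For the last assertion of the theorem, suppose that $y\in L''$ lies in a gap $(c,b)$ of $L'$. As a function of the prior, $D(c,b)$ is continuous and exceeds $y$ when the prior equals $y$. So we can choose $p\in(c,y)$ with $D(c,b)>y$. Let $v=\mathbf 1_{[y,1]}$. The pair $(c,b)$ is sustainable in $L'$ and has positive value. In $L''$, a pair $(a,\tilde b)$ with positive value must have $a<y<\tilde b$. Then $v(y)=1>\ell_{a,\tilde b}(y)$, so the pair is not sustainable. Thus $V_\eps(L'')=0=v(p)<V_\eps(L')$.

Now assume (i). The previous paragraph shows that $L''\cap[0,h]\subseteq L'$. For the reverse inclusion, I prove the following claim: \emph{if $(c,b)$ is a gap of $L'$ and $y\in L'\cap[0,c]$, then $y$ and $b$ belong to $L''$.} This suffices. Every grade of $L'$ below $h$ is such a $y$ for some gap, and $h$ is either $0$ or a limit of upper ends of gaps.

To prove the claim, take $p\in(c,b)$, $x=D(y,b)$ and $\theta\in(y/x,1)$. Let $v$ equal $0$ on $[0,y)$, $\theta$ on $[y,x)$ and $1$ on $[x,1]$. Let $C$ be the affine function through $(y,\theta)$ and $(x,1)$. Then $C-v$ is non-negative and lower semi-continuous, and it vanishes only at $y$ and $x$. The pair $(y,b)$ is sustainable in $L'$, because $v=\theta$ at all grades in between. Its value is $C(p)>v(p)$, and no pair has a higher value.

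By (i) and Theorem~\ref{thm:value}, there are pairs $(a_j,b_j)$ in $L''$ with $U(a_j,b_j)\to C(p)$. Writing $Q_j$ and $D_j$ for the associated quantities, this says that
\[
(1-Q_j)(C-v)(a_j)+Q_j(C-v)(D_j)\to0 .
\]
Pass to a subsequence along which $(a_j,D_j,Q_j)$ converges. By lower semi-continuity, the limiting distribution of beliefs is supported on $\{y,x\}$. It has mean $p$, so it puts positive weight on both points. Hence $a_j\to y$ and $Q_j\to Q(y,b)$. Then $q(a_j,b_j)\to q(y,b)>0$, and $b_j=a_j+(p-a_j)/q(a_j,b_j)\to b$. Since $L''$ is closed, it contains $y$ and $b$. \qed

\section{Proof of Theorem~\ref{thm:sqrt}}
\label{app:sqrt}

Throughout, $\eps$ is small enough that $\bar se^\delta\le1$. Implied constants depend only on $p$ and $\bar s$.

\subsection{The upper bound}

Fix $v\in\mathcal V$ and let $u$ be uniform on $(0,1]$. I bound the loss under $L_u$ by a measurable function of $u$ whose expectation satisfies the bound in the theorem. Averaging over a population then shows that some $u$ satisfies the bound for that population.

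\paragraph{Preliminaries.}
Replace $v(s)$ by $v(\max(A\cap[0,s]))$ for $s\le p$. The new function is in $\mathcal V$, and by Theorem~\ref{thm:value} the value of $L_u$ is unchanged. The commitment payoff falls by at most $1/n\le\eps$: round the lower point of an optimal split up to $A$, and restore the mean by mixing in an atom at $0$ of weight at most $1/n$. It is therefore enough to treat the new function, which I again call $v$.

Let $c^*=(\cav v)(p)$. If $c^*=v(p)$ the loss is zero, so assume $c^*>v(p)$. Take an optimal split $a^*<p<b^*$. Its chord majorizes $v$ and has slope $\sigma^*>0$. Since $v$ is constant on $[\bar s,1]$, this forces $b^*\le\bar s$. Put
\[
r=p/b^*,\qquad\bar b=b^*e^\delta,
\]
and let $b^+$ be the lowest element of $G_u\cap[b^*,1]$. Then $b^+=b^*e^{\delta\xi}$, where $\xi$ is uniform on $[0,1)$.

For each slope $\sigma>0$, define
\[
g(\sigma)=\max_{a\in[0,p]}\{v(a)+\sigma(p-a)\},\qquad
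\ell_\sigma(s)=g(\sigma)+\sigma(s-p).
\]
Thus $\ell_\sigma$ is the lowest line of slope $\sigma$ that majorizes $v$ on $[0,p]$. Let $a(\sigma)$ be the smallest maximizer, which lies in $A$, and let $\psi(\sigma)=p-a(\sigma)$. The function $g$ is convex and $\psi$ is a subgradient. So $\psi$ is non-decreasing, and
\[
g(\sigma)=v(p)+\int_0^\sigma\psi,\qquad g(\sigma^*)=c^* .
\]
Since $\ell_\sigma(0)\ge v(0)\ge0$, we also have
\begin{equation}
\label{eq:slope}
\sigma s\le\ell_\sigma(s)\quad\text{for all }s .
\end{equation}
In particular, $\sigma^*b^*\le1$.

Define the \emph{weight} of a Borel set $S\subseteq(0,\sigma^*]$ as $\int_S\psi(\sigma)\dd\sigma$. Since $v(p)\le V_\eps(L_u)\le c^*$, the loss under $L_u$ is the weight of $\{\sigma:g(\sigma)>V_\eps(L_u)\}$.

\paragraph{Step 1: two sources of loss.}
When $a(\sigma)<p$, say that $b\in(p,\bar b]$ \emph{blocks} $\sigma$ if
\[
v\big(D(a(\sigma),b)\big)<\ell_\sigma(b)\le v(b).
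\]
I claim that if $g(\sigma)>V_\eps(L_u)$, then either $v(b^+)<\ell_\sigma(b^+)$ or some element of $G_u$ blocks $\sigma$.

Indeed, $g(\sigma)>v(p)$ implies that $a=a(\sigma)<p$. Suppose that $v(b^+)\ge\ell_\sigma(b^+)$, and let $b\le b^+$ be the lowest element of $G_u$ with $v(b)\ge\ell_\sigma(b)$. Then $\ell_\sigma\ge v$ at all grades below $b$. If $b$ did not block $\sigma$, we would have $\ell_{a,b}\ge\ell_\sigma$ on $[a,b]$. The pair $(a,b)$ would be sustainable, with $U(a,b)\ge\ell_{a,b}(p)\ge g(\sigma)$. This contradicts Theorem~\ref{thm:value}.

\paragraph{Step 2: the loss from overshooting.}
Suppose that $v(b^+)<\ell_\sigma(b^+)$, and let $q^+=q(a^*,b^+)\le r$. Then
\begin{align*}
g(\sigma)&=(1-q^+)\ell_\sigma(a^*)+q^+\ell_\sigma(b^+)
>(1-q^+)v(a^*)+q^+v(b^*)\\
&=c^*-q^+\sigma^*(b^+-b^*)\ \ge\ c^*-r(e^{\delta\xi}-1).
\end{align*}
Such slopes therefore have weight at most $r(e^{\delta\xi}-1)$. The expectation of this bound is $r\delta/2+O(\eps)$.

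\paragraph{Step 3: irregular slopes.}
Let $\kappa=\eps^{1/4}$. Call $\sigma\in(0,\sigma^*]$ \emph{regular} if
\[
\psi(\sigma)\ge\eps^{3/4}\qquad\text{and}\qquad
\psi\big(\sigma+\eps/\psi(\sigma)\big)\le(1+\kappa)\psi(\sigma).
\]
Slopes that fail the first condition have weight at most $\eps^{3/4}\sigma^*\le\eps^{3/4}/p$.

For the others, let $\psi_j=\eps^{3/4}(1+\kappa)^j$ for $j\ge0$, and consider the intervals $I_j=\{\sigma>0:\psi_j\le\psi(\sigma)<\psi_{j+1}\}$. As $\psi\le1$, only $O(\kappa^{-1}\log(1/\eps))$ of them are non-empty. If $\sigma\in I_j$ is irregular, then $\sigma+\eps/\psi_j\ge\sup I_j$. So the irregular slopes in $I_j$ lie in an interval of length $\eps/\psi_j$, and their weight is at most $(1+\kappa)\eps$. In total, irregular slopes have weight $O(\eps^{3/4}\log(1/\eps))$.

\paragraph{Step 4: the loss from blocking.}
The expected number of elements of $G_u$ in a Borel set $B\subseteq(p,1]$ is $\delta^{-1}\int_B\dd b/b$. So the expected weight of the regular slopes blocked by some element of $G_u$ is at most $J/\delta$, where
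\[
J=\int_p^{\bar b}\int_0^{\sigma^*}\psi(\sigma)\,\mathbf 1\{\sigma\text{ is regular and }b\text{ blocks }\sigma\}\dd\sigma\,\frac{\mathrm db}{b}.
\]
For fixed $b>p$, the map $\sigma\mapsto y=\ell_\sigma(b)$ is strictly increasing and Lipschitz, with derivative $b-a(\sigma)$ almost everywhere. Blocking implies $y\in(0,1]$. Changing variables gives
\begin{equation}
\label{eq:J}
J=\int_0^1\int_{E_y}\frac{\psi(\sigma)}{b-a(\sigma)}\,\frac{\mathrm db}{b}\dd y .
\end{equation}
Here $\sigma$ is determined by $\ell_\sigma(b)=y$, and $E_y$ is the set of $b\in(p,\bar b]$ for which this slope exists, is regular and is blocked by $b$.

Fix $y$ and $b'\in E_y$. Let $\sigma'$ be the associated slope, and write $a'=a(\sigma')$, $\psi'=\psi(\sigma')$, $Q'=Q(a',b')$ and $D'=D(a',b')$. Consider any $b\in E_y$ with $b\le b'$, and let $\sigma$ be its slope. Since $v(D')<y\le v(b)$, we have $b>D'$. Since $\ell_\sigma(b)=\ell_{\sigma'}(b')\ge\ell_{\sigma'}(b)$, we have $\sigma\ge\sigma'$. By convexity of $g$,
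\[
\sigma'(b'-b)=\ell_\sigma(b)-\ell_{\sigma'}(b)\ge(\sigma-\sigma')(b-a').
\]
Now use $b>D'$, then \eqref{eq:identities}, and then $\sigma'b'\le y\le1$ from \eqref{eq:slope}:
\[
\sigma-\sigma'\le\sigma'\,\frac{b'-D'}{D'-a'}=\frac{\sigma'\eps(b'-p)}{\psi'}\le\frac{\eps}{\psi'} .
\]
Regularity of $\sigma'$ gives $\psi(\sigma)\le(1+\kappa)\psi'$. Also $a(\sigma)\le a'$. Hence
\[
\frac{\psi(\sigma)}{b-a(\sigma)}\le\frac{(1+\kappa)\psi'}{D'-a'}=(1+\kappa)Q' .
\]
The part of the inner integral in \eqref{eq:J} with $b\le b'$ is therefore at most
\[
(1+\kappa)\,Q'\,\frac{b'-D'}{D'}=(1+\kappa)\,\eps\,\frac{b'-p}{D'} .
\]
Since $Q'\ge\psi'\ge\eps^{3/4}$, identity \eqref{eq:identities} gives $D'\ge(1-\kappa)b'$. Letting $b'$ approach $\sup E_y$ within $E_y$, and then integrating over $y$, we obtain
\[
J\le\frac{1+\kappa}{1-\kappa}\,\eps\Big(1-\frac p{\bar b}\Big)=(1-r)\eps+O(\eps^{5/4}).
\]

\paragraph{Step 5: conclusion.}
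By Steps 1--4, the loss is bounded by a function of $u$ with expectation at most
\[
r\,\frac\delta2+(1-r)\,\frac\eps\delta+O\big(\eps^{3/4}\log(1/\eps)\big).
\]
If $\rho=1/2$, then $\delta/2=\eps/\delta$, and the first two terms sum to $\sqrt{\eps/2}$ for every $r$. If $\rho>1/2$, then $\delta/2<\eps/\delta$ and $r\ge p/\bar s=\rho$, so their sum is largest at $r=\rho$. In both cases it is at most $\sqrt{2\rho(1-\rho)\eps}$.

\subsection{The lower bound}

Let $t_0=p/\rho\in(p,\bar s]$, $\zeta=\eps^2$ and $N=\lceil\eps^{-7/4}\rceil$. Consider the population with payoffs $\mathbf 1_{[t,1]}$, where the \emph{threshold} $t$ ranges over $t_0-i\zeta$ for $0\le i<N$. All thresholds are within $\eps^{1/4}$ of $t_0$, so they exceed $p$ when $\eps$ is small. The commitment payoff at threshold $t$ is $p/t\ge\rho$.

Fix any scale $L$. Let $b(t)=\min(L\cap[t,1])$, with $b(t)=\infty$ if this set is empty. A sustainable pair $(a,b)$ with positive value must have $D(a,b)\ge t$, and no grade can lie in $[t,b)$. So $b=b(t)$ and $D(0,b)\ge t$. Its value is $Q(a,b)\le Q(0,b)=p/D(0,b)$. By Theorem~\ref{thm:value}, the loss at $t$ is at least
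\begin{equation}
\label{eq:steploss}
\begin{cases}
p/t&\text{if }b(t)=\infty\text{ or }D(0,b(t))<t,\\
p/t-p/D(0,b(t))&\text{otherwise.}
\end{cases}
\end{equation}
Uniformly over $b\in[t_0-\eps^{1/4},t_0]$,
\[
z(b):=b-D(0,b)=\frac{\eps\,b(b-p)}{(1-\eps)p+\eps b}=(1+o(1))Z,
\qquad Z:=\frac{\eps\,t_0(t_0-p)}p .
\]
Let $B=p/t_0^2$, so that $2\rho BZ=2\rho(1-\rho)\eps$. Fix $\theta\in(0,1)$ and put $\gamma=\theta\sqrt{2\rho BZ}$.

Group the thresholds by the value of $b(t)$. Each group consists of consecutive thresholds. Take a group of size $\nu$ whose common value $b$ is at most $t_0$, and write $z=z(b)$. Number its members from the top by $j=0,\dots,\nu-1$. Member $j$ has $j\zeta\le b-t<(j+1)\zeta$. By \eqref{eq:steploss}, she loses at least $\rho$ if $(j+1)\zeta\le z$, and at least $B(j\zeta-z)$ if $j\zeta\ge z$.

If $\nu\zeta\le z$, every member loses at least $\rho$, which exceeds $\gamma$ for small $\eps$. Otherwise let $Y=((\nu-1)\zeta-z)^+$. The group's total loss, multiplied by $\zeta$, is at least
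\begin{align*}
\rho(z-\zeta)+B\zeta\sum_{j<\nu}(j\zeta-z)^+
&\ge\rho(z-\zeta)+\frac{BY^2}2\\
&\ge\rho(z-\zeta)+\gamma Y-\frac{\gamma^2}{2B}\\
&\ge\gamma\nu\zeta+\big[\rho(z-\zeta)-\theta^2\rho Z-\gamma(\zeta+z)\big].
\end{align*}
The bracket equals $(1-\theta^2+o(1))\rho Z$. It is positive for small $\eps$, uniformly in $L$ and in the group. So every such group has average loss at least $\gamma$.

At most one group has $b(t)>t_0$. If it has size $\nu$, its members are $t_0-j\zeta$ for $j<\nu$. Since $D(0,\cdot)$ is increasing, member $j$ loses at least $B(j\zeta-z(t_0))^+$. The same calculation, without the term $\rho(z-\zeta)$, shows that $\zeta$ times its total loss is at least $\gamma\nu\zeta-O(\eps)$.

Sum over the groups and divide by $N\zeta\ge\eps^{1/4}$. Under every scale, the average loss is at least $\gamma-O(\eps^{3/4})$. As $\theta<1$ was arbitrary,
\[
\liminf_{\eps\to0}\frac{R(\eps)}{\sqrt{2\rho(1-\rho)\eps}}\ge1 .
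\]
Together with the upper bound, this proves the theorem. \qed

\end{document}
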